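\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Function evaluation complexity of convex optimization methods based on probabilistic models: a sharp threshold at one quarter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many exact function values are needed to minimize a smooth convex function when its gradient models are accurate with probability $p$ and arbitrary otherwise. For methods that use polynomially many models, we show that the answer changes abruptly at $p=1/4$. If $p>1/4$, then $O(\log^3(1/\epsilon))$ function values suffice for accuracy $\epsilon$, in every dimension. If $p\le 1/4$, then $\epsilon^{-1/2+o(1)}$ function values are necessary, so it is essentially optimal to check every step of Nesterov's method.

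We also show that two function values suffice when $p>1/3$, and that no bounded number suffices when $p\le 1/3$.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
\min_{x\in\RR^n} f(x),
\]
where $f$ is convex and has a Lipschitz continuous gradient that can be observed only through random models.

Cartis and Scheinberg \cite{CS}, building on \cite{BSV}, analyzed methods whose models are accurate with probability $p>1/2$, given the past, and are otherwise unrestricted. They showed that such methods retain the complexity of their deterministic versions. Their methods are protected from bad models by a second source of information: every trial step is checked against an exact value of $f$.

Much later work has sought to weaken these two requirements. Exact values have been replaced by sufficiently reliable estimates \cite{BCMS,PS,JSX}. Probabilities $p\le1/2$ have been admitted, with exact values in \cite{GRVZ} and with noisy values in \cite{SX}. Accelerated variants appear in \cite{NST,ZLHG}, and \cite{BCS} surveys inexact oracles. These methods all consult the function at every iteration. For convex problems, their guarantees therefore involve at least $\epsilon^{-1/2}$ function evaluations, up to a constant.

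We ask how much of this checking is necessary. The question matters when reliable function values are the scarce resource. If $p>1/2$ and the Lipschitz constant is known, a majority vote among repeated models makes checking superfluous. If $p\le1/2$, repetition only narrows the gradient down to a short list of candidates. The candidates carry no labels, so following all of them for $N$ steps produces exponentially many trajectories.

Short lists of candidates, resolved by a little trusted information, are the subject of list-decodable and semi-verified learning \cite{CSV}. In \cite{CSV}, however, the algorithm receives a fixed collection of entire functions. The list-decodable method of \cite{DKPT} assumes that the heavy noise is independent of the query point. Neither kind of consistency between different points is available here.

Let $L$ be the Lipschitz constant of the gradient, let $R$ bound the initial distance to a minimizer, and put $T=LR^2/\epsilon$. For methods whose total number of oracle calls is polynomial in $T$ and independent of $n$, we obtain the following classification.
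\begin{center}
\begin{tabular}{lll}
\hline
Probability of an accurate model & Function values needed & Theorem\\
\hline
$1/2<p\le 1$ & none & \ref{th:two}\\
$1/3<p\le1/2$ & at most $2$ & \ref{th:two}\\
$1/4<p\le1/3$ & $O(\log^3T)$ and $\Omega(\log T/\log\log T)$ & \ref{th:upper}, \ref{th:third}\\
$0<p\le1/4$ & $T^{1/2-o(1)}$ & \ref{th:bench}, \ref{th:lower}\\
\hline
\end{tabular}
\end{center}
The main result is the transition between the last two rows. Its two sides differ from earlier work as follows.
\begin{itemize}
\item Almost three quarters of the models may be chosen by an adversary, and yet the number of function values can be reduced from a power of $1/\epsilon$ to a power of $\log(1/\epsilon)$.
\item Once three quarters may be so chosen, no polynomial number of models improves the exponent $1/2$. This holds for randomized methods, and even when the accurate models are exact gradients.
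\end{itemize}
These are results on oracle complexity. Our methods know $L$ and $R$ and request a model tolerance that is polynomially small in $\epsilon$. The method for $p>1/4$ uses a polynomial number of models of high degree, and we do not bound its arithmetic cost by a polynomial.

Section \ref{sec:frame} defines the oracles and replaces random models by lists. Section \ref{sec:upper} gives the method for $p>1/4$, and Section \ref{sec:two} gives a much simpler method for $p>1/3$. The lower bounds are proved in Section \ref{sec:lower}.

\section{A general framework with random models}\label{sec:frame}

\subsection{Probabilistic models and function values}

\begin{assumption}\label{ass:f}
The function $f:\RR^n\to\RR$ is convex, $\nabla f$ is $L$-Lipschitz continuous, and $f$ has a minimizer $x^*$ with $\|x^*-x^0\|\le R$. We write $f^*=f(x^*)$ and suppose that $T=LR^2/\epsilon\ge16$.
\end{assumption}

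\begin{definition}\label{def:oracle}
A \emph{$p$-probabilistic model oracle} receives a point $x$ and a tolerance $\delta>0$, and returns a random vector $G$ with
\[
P\big(\|G-\nabla f(x)\|\le\delta \mid \mathcal F\big)\ge p.
\]
Here $\mathcal F$ is the whole history of the computation, including the present query.
\end{definition}

This is the probabilistically fully-linear condition of \cite{CS}. On a bounded set it also follows from their line-search condition $\|G-\nabla f(x)\|\le\kappa\alpha\|G\|$, by taking $\alpha$ small.

A \emph{method} knows $x^0,L,R,\epsilon$ and $p$. It calls the model oracle and evaluates $f$ at points of its choice, possibly at random, and then outputs a point $x$. It \emph{succeeds with probability $1-\beta$} if $P(f(x)-f^*\le\epsilon)\ge1-\beta$ for every $n$, every $f$ satisfying Assumption \ref{ass:f}, and every oracle satisfying Definition \ref{def:oracle}. Calls are counted in the worst case.

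\subsection{From random models to lists}

A \emph{$k$-list} at $x$ is a set of at most $k$ vectors, one of which is within $\delta$ of $\nabla f(x)$. For the analysis we fix one such vector in each list and call it the \emph{true} vector.

\begin{lemma}\label{lem:list}
Let $p>1/(k+1)$. From $N$ model calls at $x$ one can form a set of at most $k$ vectors that is a $k$-list with conditional probability at least $1-\exp(-2N(p-\frac1{k+1})^2)$.
\end{lemma}
\begin{proof}
Request tolerance $\delta/3$. While some remaining answer has more than $N/(k+1)$ remaining answers within distance $2\delta/3$, select it and delete those answers. At most $k$ vectors are selected. By the Azuma--Hoeffding inequality, more than $N/(k+1)$ answers are accurate with the stated probability. In that event the process cannot stop before deleting an accurate answer. The vector selected at that moment is within $\delta$ of $\nabla f(x)$.
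\end{proof}

Thus an algorithm that uses at most $Q$ lists can be run, with failure probability $\beta$, using
\begin{equation}\label{eq:calls}
O\big(Q\,(p-\tfrac1{k+1})^{-2}\log(2Q/\beta)\big)
\end{equation}
model calls. It is stopped if a faulty list makes an instruction impossible or a budget is exceeded. We shall therefore describe our algorithms in terms of valid lists.

Until the end of Section \ref{sec:upper} we scale the problem so that $x^0=0$ and $L=R=1$. On the unit ball $\BB$ we then have $\|\nabla f\|\le2$ and $f-f^*\le2$, and also $f(0)-f^*\le1/2$. We take $\delta\le1$ and discard vectors of norm greater than $3$ from lists at points of $\BB$.

\subsection{Checking every step}

\begin{lemma}\label{lem:identify}
Given a $k$-list at $x$, one can find a member within $4\delta$ of $\nabla f(x)$ using at most $k^2$ function values.
\end{lemma}
\begin{proof}
For each pair of distinct members, let $u$ be their normalized difference. The quotient $(f(x+\delta u)-f(x))/\delta$ is within $\delta/2$ of $\ip{\nabla f(x)}{u}$. Choose a member $g$ for which every $\ip gu$ is within $3\delta/2$ of the corresponding quotient. The true vector qualifies. Using the pair formed by $g$ and the true vector, we see that their distance is at most $3\delta$.
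\end{proof}

Nesterov's method on $\BB$ has error $O(N^{-2}+\delta')$ after $N$ steps if the vectors $g$ used as gradients satisfy $|\ip{g-\nabla f(x)}{y-y'}|\le\delta'$ for all $y,y'\in\BB$; see \cite{dA}. Together with the two lemmas, for $k=\lfloor1/p\rfloor$, this gives our benchmark.

\begin{theorem}\label{th:bench}
For each fixed $p>0$, some method succeeds with probability $1-\beta$ using $O(\sqrt T)$ function values and $O(\sqrt T\log(T/\beta))$ model calls.
\end{theorem}

\section{The case $p>1/4$}\label{sec:upper}

In this section all lists are $3$-lists. The method works in phases. A phase starts from a point $z\in\BB$, the \emph{anchor}, with $f(z)-f^*\le\Delta\le1/2$. Without evaluating $f$, it generates polynomially many points, one of which has error at most $15\Delta/16$. A few function values then produce a point that is almost as good. The parameters of a phase are
\begin{equation}\label{eq:par}
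\gamma=\frac\Delta4,\qquad h=\frac\gamma{40},\qquad v=\frac{\gamma h}4,\qquad
J=\Big\lceil\frac{16}h\ln\frac3v\Big\rceil,\qquad
\rho=\frac{\gamma v}{896}\Big(\frac v3\Big)^{16},
\end{equation}
and we require $\delta\le v/50$.

\subsection{A sweep without function values}

Let $Y$ be a finite family of points of $\BB$, regarded as guesses for $x^*$, and let $\pi$ be a probability distribution on $Y$. We seek a set of guesses, of measure at least $\rho$, each of which is separated from $x^*$ by some true vector that we have seen. We do not need to know which vector does this.

It is convenient to add a coordinate. Put $\hat z=(z,0)$, put $\hat y=(y,1)$ for $y\in Y$, and put $\hat g=(g,\gamma)$ for a vector $g$ in a list. The function
\[
V(x,t)=f(x)-f(z)+\gamma t
\]
is convex and $V(\hat z)=0$. Nonnegative weights $\nu$ on $Y$, of total mass $|\nu|$, define the point
\begin{equation}\label{eq:X}
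X=(x,t)=\frac{\hat z+\sum_y\nu_y\hat y}{1+|\nu|},
\qquad\text{for which}\qquad
\sum_y\nu_y(\hat y-X)=X-\hat z .
\end{equation}
A vector $g$ in the list at $x$ \emph{serves} $y$ at $X$ if $\ip{\hat g}{\hat y-X}\le-\gamma$. Two guesses are in the same \emph{class} at $X$ if they are served by the same vectors. There are at most eight classes, and $|\ip{\hat g}{\hat y-X}|\le7$ always holds.

The algorithm maintains a set $B\subseteq Y$. We write $P=\sum_{y\in B}\nu_y\hat y/\nu(B)$ for its barycenter.

\begin{algorithm}\label{alg:sweep}{\bf A sweep from the anchor $z$ with distribution $\pi$}
\begin{description}
\item[Initialization]\ \\
Set $X_0=\hat z$ and obtain a list at $x_0=z$. Let $B$ be a class at $X_0$ of largest $\pi$-measure, and set $\nu=h\,\pi(\cdot\mid B)$. Perform Steps 1--5 for $j=1,\dots,J$.
\item[1. Obtain a list]\ \\
Define $X_j=(x_j,t_j)$ by \eqref{eq:X} and obtain a list at $x_j$. Call a member $g$ \emph{suspect} if
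\[
\ip{\hat g}{P-X_j}\ge-\gamma/4\qquad\text{and}\qquad\ip{\hat g}{X_j-\hat z}\ge v/2 .
\]
\item[2. Check the mass]\ \\
If $|\nu|\ge1$, return the set $C=B$.
\item[3. At most one suspect: choose a new direction]\ \\
If there is no suspect, replace $B$ by a class at $X_j$ of largest $\nu$-measure. If there is exactly one suspect $c$, replace $B$ by a class at $X_j$ that maximizes $\sum_{y\in B}\nu_y\ip{\hat c}{\hat y-X_j}$.
\item[4. Two or more suspects: keep the direction or stop]\ \\
If there are at least two suspects and no member $g$ satisfies $\ip{\hat g}{P-X_j}\le-\gamma/2$, return the set $C$ of those $y\in B$ that are served by no non-suspect member.
\item[5. Update the weights]\ \\
Multiply $\nu_y$ by $1+h$ for every $y\in B$.
\item[Termination]\ \\
If no set has been returned after $J$ iterations, return $x_1$ as a new anchor.
\end{description}
\end{algorithm}

A list of three vectors has either at most one suspect or at most one non-suspect. In the first case we can choose a direction along which $V$ keeps growing, if it is already large. In the second case a descending gradient can be followed by continuity. The next two lemmas treat these cases in turn.

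We denote the true vector at $x_j$ by $g_j$. Note that $X_{j+1}=X_j+\lambda(P-X_j)$ for some $\lambda\in(0,h]$, and that Step 5 does not change $P$.

\begin{lemma}\label{lem:grow}
\emph{(i)} If $V(X_j)\ge v$, then $g_j$ is suspect.

\emph{(ii)} If the sweep returns a new anchor, then $f(x_1)\le f(z)-v$.
\end{lemma}
\begin{proof}
Write $V_j=V(X_j)$. During iteration $j$, put $d=\nu(B)(P-X_j)$ and $S=\ip{\nabla V(X_j)}d$. Suppose that iteration $j$ begins with
\begin{equation}\label{eq:hot}
V_j\ge v\qquad\text{and}\qquad S>0 .
\end{equation}
Then $\ip{\hat g_j}{P-X_j}\ge-2\delta$, and convexity gives $\ip{\hat g_j}{X_j-\hat z}\ge V_j-2\delta\ge v/2$. Hence $g_j$ is suspect.

If $B$ is replaced in Step 3, it follows that $c=g_j$. By \eqref{eq:X}, the sums compared in that step add up to $\ip{\hat c}{X_j-\hat z}$. Classes served by $c$ have nonpositive sums, and there are at most four other classes. The new $B$ therefore satisfies
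\begin{equation}\label{eq:quarter}
\ip{\hat c}{d}\ge\tfrac14\ip{\hat c}{X_j-\hat z}.
\end{equation}
Since $|\nu|<1$, the new value of $S$ is at least $(V_j-2\delta)/4-2\delta\ge V_j/5$.

Now consider Step 5. Let $m$ and $m'=m+h\nu(B)\le3$ be the values of $1+|\nu|$ before and after it. Then $X_{j+1}=X_j+(h/m')d$, and $d$ is multiplied by
\[
(1+h)\,m/m'\ \ge\ 1+h/m',
\]
where we used $m-\nu(B)\ge1$. Put $S'=\ip{\nabla V(X_{j+1})}d$, with the old $d$. By convexity,
\begin{equation}\label{eq:step}
S'\ge S\qquad\text{and}\qquad V_j+\frac h{m'}S\le V_{j+1}\le V_j+\frac h{m'}S' .
\end{equation}
Iteration $j+1$ begins with a value of $S$ that is at least $(1+h/m')S'$. Thus \eqref{eq:hot} persists. If $V_j\le5S$ before Step 5, then $V_{j+1}\le(5+h/m')S'$, so this inequality persists as well.

To prove (i), let $l\ge1$ be the first index with $V_l\ge v$. Since $V_l>V_{l-1}$ and $X_l$ lies strictly between $X_{l-1}$ and $P$, iteration $l$ begins with \eqref{eq:hot}. So does every later iteration.

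To prove (ii), suppose that $V_1\ge v$. Iteration 1 begins with $d=X_1-\hat z$, so $S\ge V_1$. Hence $V_j\le5S$ throughout, and \eqref{eq:step} gives
\[
V_{J+1}\ge v(1+h/15)^J\ge v\,e^{hJ/16}\ge3 .
\]
This is impossible, because $V\le2+\gamma$ on $\BB\times[0,1]$. Therefore $V_1<v$, which implies that $f(x_1)<f(z)-\gamma h/(1+h)+v\le f(z)-v$.
\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that the sweep returns a set $C$ at iteration $j$. Then $\pi(C)\ge\rho$. Moreover, either $f(x_j)\le f(z)-\Delta/16$, or for each $y\in C$ there is an index $l\le j$ such that $g_l$ does not serve $y$ at $X_l$.
\end{lemma}
\begin{proof}
We always have $\nu(B)\ge v/56$. Indeed, the initial class has mass $h$, and a class chosen when there is no suspect has mass at least $h/8$. A class chosen when there is one suspect satisfies \eqref{eq:quarter}, whether or not $c$ is true, so $7\nu(B)\ge v/8$.

Either $C=B$, or $C$ is returned in Step 4 and there is exactly one non-suspect $g$. In the latter case
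\[
-\tfrac\gamma2\,\nu(B)<\sum_{y\in B}\nu_y\ip{\hat g}{\hat y-X_j}\le7\nu(C)-\gamma\,\nu(B\setminus C).
\]
In both cases $\nu(C)\ge\gamma\nu(B)/16\ge\gamma v/896$. On the other hand, $\nu_y\le8h(1+h)^{J-1}\pi_y\le(3/v)^{16}\pi_y$ for all $y$. Thus $\pi(C)\ge\rho$.

Now suppose that some $y\in C$ is served by all of $g_0,\dots,g_j$. Let $i<j$ be the last index at which $B$ was chosen. We claim that $V(X_i)<v$. This is clear for $i=0$. If $i\ge1$ and $V(X_i)\ge v$, then $g_i$ is the unique suspect by Lemma \ref{lem:grow}. By \eqref{eq:quarter} it does not serve the chosen class, contrary to the choice of $y$.

Since $g_i$ serves $y$, it serves the whole class $B$, so $\ip{\hat g_i}{P-X_i}\le-\gamma$. Suppose inductively that $i\le l<j$ and $\ip{\hat g_l}{P-X_l}\le-\gamma/2$. Lipschitz continuity gives $\|g_{l+1}-g_l\|\le2h+2\delta\le4h$, and hence
\[
\ip{\hat g_{l+1}}{P-X_{l+1}}\le(1-h)(-\gamma/2+8h)<-\gamma/4 .
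\]
So $g_{l+1}$ is not suspect. Also $V(X_{l+1})\le V(X_l)$, since $2\delta<\gamma/4$ and $V$ is convex. If $l+1<j$, then iteration $l+1$ neither chose a class nor stopped. It therefore had two suspects and a member $g$ with $\ip{\hat g}{P-X_{l+1}}\le-\gamma/2$. This member is not suspect, and the list has only three members, so $g=g_{l+1}$. The induction continues.

We conclude that $g_j$ is not suspect and that $V(X_j)<v$. As $g_j$ serves $y\in C$, the sweep did not stop in Step 4. It stopped in Step 2, so $t_j\ge1/2$ and
\[
f(x_j)<f(z)-\gamma/2+v\le f(z)-\Delta/16 . \qedhere
\]
\end{proof}

\subsection{Bounding the number of sweeps}

Each guess returned by a sweep will be replaced by all of its possible corrections, at reduced weight. This device comes from online learning, where it is used with the weighted majority algorithm \cite{LW,AL}. It makes our bound independent of $n$. Let $\Pi$ denote projection onto $\BB$.

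\begin{algorithm}\label{alg:phase}{\bf Generating the points of a phase}
\begin{description}
\item[Initialization]\ \\
Let $Y$ consist of the point $0$, with weight $1$. Perform Steps 1--3 a total of $N$ times, where
\[
N=1+\Big\lfloor\frac\Delta v+\frac{18\ln(6J+6)}{\rho\gamma^2}\Big\rfloor .
\]
\item[1. Sweep]\ \\
Run Algorithm \ref{alg:sweep} from $z$, with $\pi$ proportional to the weights.
\item[2. Update the anchor]\ \\
If a new anchor is returned, replace $z$ by it.
\item[3. Update the guesses]\ \\
If a set $C$ is returned, replace each $y\in C$ by the points $\Pi(y-\gamma g/9)$, one for each vector $g$ listed during the sweep. Give each new point the weight of $y$ divided by $6J+6$.
\item[Termination]\ \\
Return the set $Z$ of all points at which lists were obtained.
\end{description}
\end{algorithm}

\begin{lemma}\label{lem:phase}
Some $x\in Z$ satisfies $f(x)-f^*\le15\Delta/16$.
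\end{lemma}
\begin{proof}
Suppose not. By Lemma \ref{lem:grow}, every anchor has error at most $\Delta$, and at most $\Delta/v$ sweeps return an anchor. Every other sweep returns a set $C$ satisfying the second alternative of Lemma \ref{lem:cover}. Thus, for each $y\in C$, there is a point $x$ of the sweep whose true vector $g$ has $\ip g{y-x}>-2\gamma$. By convexity, $\ip g{x-x^*}\ge15\gamma/4-2\delta$. Hence $\ip g{y-x^*}\ge\gamma$, and since $\|g\|\le3$,
\begin{equation}\label{eq:perc}
\|\Pi(y-\gamma g/9)-x^*\|^2\le\|y-x^*\|^2-\gamma^2/9 .
\end{equation}

Mark the initial guess. Whenever the marked guess is replaced, pass the mark to a replacement satisfying \eqref{eq:perc}. This happens at most $9/\gamma^2$ times, so the total weight is always at least $(6J+6)^{-9/\gamma^2}$.

A sweep lists at most $3J+3$ vectors. Step 3 therefore removes at least half of the weight of $C$, and multiplies the total weight by at most $1-\rho/2$. It can be performed at most $18\ln(6J+6)/(\rho\gamma^2)$ times. The two kinds of sweep together number less than $N$, a contradiction.
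\end{proof}

\subsection{Selecting a point with few function values}

Evaluating $f$ at every point of $Z$ would be too expensive. Convexity allows a much shorter search.

\begin{lemma}\label{lem:select}
Let $Z\subset\BB$ be finite and nonempty, let $\eta\in(0,1]$, and let $\delta\le\eta/16$. One can find $x\in\BB$ with $f(x)\le\min_Zf+\eta$ using $O(\log(2|Z|)\log(2/\eta))$ function values and $O(\eta^{-2}\log(2|Z|))$ lists.
\end{lemma}
\begin{proof}
We shrink $Z$ in rounds. Say that a vector $g$ listed at $x$ \emph{dismisses} $y$ if $\ip g{x-y}\le\eta/2$. Call $g$ \emph{heavy} if it dismisses at least a third of the current set $Z$, and \emph{light} otherwise.

A round starts at $u_0=0$. At $u_t$, obtain a list, choose a point $y\in Z$ dismissed by no light vector, and set $u_{t+1}=u_t+\frac\eta{16}(y-u_t)$. If the true vector is light, then
\[
f(u_t)-f(u_{t+1})\ge\frac\eta{16}\Big(\frac\eta2-2\delta\Big)-2\Big(\frac\eta{16}\Big)^2\ge\frac{\eta^2}{64}.
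\]
Make $M=\lfloor32/\eta^2\rfloor+1$ such steps without evaluating $f$. Since $f(0)-f^*\le1/2$, the sequence $b_t=f(u_t)+t\eta^2/64$ satisfies $b_M>b_0$. Bisection finds an index $t$ with $b_{t+1}>b_t$ using $O(\log M)$ function values.

The true vector at this point $u_t$ is heavy. Applying Lemma \ref{lem:identify} to the heavy vectors, we find a heavy vector within $4\delta$ of $\nabla f(u_t)$. Record $u_t$ and delete the points that this vector dismisses. Every deleted point $y$ satisfies
\[
f(u_t)-f(y)\le\ip{\nabla f(u_t)}{u_t-y}\le\eta/2+8\delta\le\eta .
\]
After $O(\log(2|Z|))$ rounds the set is empty. Return the best recorded point.
\end{proof}

\subsection{The complexity bound}

\begin{theorem}\label{th:upper}
Let $p>1/4$. There is a method that succeeds with probability $1-\beta$ using $O(\log^3T)$ function values and $O\big((p-\frac14)^{-2}\,T^{39}\log(2/\beta)\big)$ model calls. The implied constants are absolute.
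\end{theorem}
\begin{proof}
After scaling, $\epsilon=1/T$. Take $\delta=\epsilon^2/128000$, and start with $z=0$ and $\Delta=1/2$. While $\Delta>\epsilon$, run Algorithm \ref{alg:phase} and apply Lemma \ref{lem:select} to its output with $\eta=\Delta/32$. The requirements on $\delta$ hold. By Lemma \ref{lem:phase}, the resulting point has error at most $31\Delta/32$. It is the anchor of the next phase, in which $\Delta$ is replaced by $31\Delta/32$.

There are $O(\log T)$ phases. By \eqref{eq:par}, $1/\rho=O(T^{35})$ and $J=O(T\log T)$. Each phase therefore uses $O(T^{38}\log^2T)$ lists and $O(\log^2T)$ function values. Finally, apply \eqref{eq:calls} with $k=3$.
\end{proof}

\begin{remark}
We have not tried to reduce the exponent $39$. The family of guesses in Algorithm \ref{alg:phase} may become exponentially large. This affects the arithmetic cost but not the number of oracle calls.
\end{remark}

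\section{The case $p>1/3$}\label{sec:two}

With $2$-lists, all function evaluations can be postponed to the end. As in the convex case of \cite{CS}, we first assume that a level set is bounded.

\begin{assumption}\label{ass:level}
There is a known $R_0\ge\sqrt{\epsilon/L}$ such that $\|x-x^*\|\le R_0$ whenever $f(x)\le f(x^0)+\epsilon$.
\end{assumption}

Scale so that $L=R_0=1$, and put $N=\lceil6/\epsilon\rceil$, $\sigma=\epsilon/(4N)$ and $\delta=\sigma/(28N^2)$. A \emph{run} from an anchor $z$ is a Halpern iteration \cite{Hal},
\begin{equation}\label{eq:halpern}
x_0=z,\qquad x_{t+1}=\frac{z+(t+1)(x_t-2g_t)}{t+2},
\end{equation}
where $g_t$ belongs to the list at $x_t$. A member $g$ of that list is \emph{admissible} if $\|g\|\le3$ and $\ip g{z-x_t}\ge t\|g\|^2-\sigma$.

\begin{algorithm}\label{alg:two}{\bf Two anchored runs}
\begin{description}
\item[Initialization]\ \\
Set $z=x^0$ and start one run for each admissible vector at $z$. Perform Steps 1--3 a total of $N$ times.
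\item[1. Advance]\ \\
Make one step \eqref{eq:halpern} in each run, and obtain a list at its new point.
\item[2. Restart]\ \\
If every member of one of these lists is admissible, make its point the new anchor. Discard all runs and start new ones as in the initialization.
\item[3. Continue]\ \\
Otherwise each run has at most one admissible vector. Continue the run with that vector, or discard the run if there is none.
\item[Termination]\ \\
Return the best of the current points of the runs.
\end{description}
\end{algorithm}

The next lemma is an inexact form of a known invariant of the Halpern iteration \cite{Dia,Lie}.

\begin{lemma}\label{lem:halpern}
In a run that always uses the true vector, the true vector is admissible for all $t\le N$.
\end{lemma}
\begin{proof}
The map $x\mapsto x-2\nabla f(x)$ is nonexpansive. Hence, if $\|z-x^*\|\le1$, then $\|x_t-x^*\|\le1+2t\delta\le2$ and $\|g_t\|\le3$. Every anchor satisfies this condition, as we verify after \eqref{eq:prog} below without using the present lemma.

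Put $H_t=\ip{g_t}{z-x_t}-t\|g_t\|^2$. From \eqref{eq:halpern},
\[
x_{t+1}-x_t=\frac{z-x_{t+1}}{t+1}-2g_t=\frac{z-x_t-2(t+1)g_t}{t+2}.
\]
Substituting these expressions gives
\[
\frac{H_{t+1}}{t+1}-\frac{H_t}{t+2}=\ip{g_{t+1}-g_t}{x_{t+1}-x_t}-\|g_{t+1}-g_t\|^2\ge-28\delta .
\]
The inequality follows from cocoercivity of $\nabla f$ and $\|x_{t+1}-x_t\|\le4$. Multiply by $(t+1)(t+2)$ and sum from $H_0=0$ to obtain $H_t\ge-28\delta\,t(t+2)/3\ge-\sigma$.
\end{proof}

\begin{theorem}\label{th:two}
Let $p>1/3$. Under Assumptions \ref{ass:f} and \ref{ass:level}, Algorithm \ref{alg:two} finds a point of error at most $\epsilon$ using $O(LR_0^2/\epsilon)$ lists and at most two function values. Under Assumption \ref{ass:f} alone, $O(T^2)$ lists and two function values suffice. If $p>1/2$, no function value is needed.
\end{theorem}
\begin{proof}
In every run, $\|z-x_t\|\le6t$. If the true vector at $x_t$ is admissible, then
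\begin{equation}\label{eq:prog}
f(z)-f(x_t)\ge\ip{\nabla f(x_t)}{z-x_t}\ge t\|\nabla f(x_t)\|^2-\sigma-13t\delta\ge t\|\nabla f(x_t)\|^2-2\sigma .
\end{equation}
This applies at every restart. Since $2N\sigma=\epsilon/2$, all anchors lie in the level set of Assumption \ref{ass:level}.

By Lemma \ref{lem:halpern}, the run using true vectors is never discarded in Step 3. Let $z_0,\dots,z_m$ be the anchors, followed by the final point of this run if it has made a step. Each pair $z_{i-1},z_i$ satisfies \eqref{eq:prog} with some $t_i\ge1$, and $\sum_it_i=N$. All these points lie in the level set. Put $e_i=f(z_i)-f^*$.

If some $e_i\le\epsilon/2$, then $e_m\le\epsilon$. Otherwise $\|\nabla f(z_i)\|\ge e_i>\epsilon/2$, so $2\sigma\le\|\nabla f(z_i)\|^2/2$. The inner product in \eqref{eq:prog} then lies between $t_i\|\nabla f(z_i)\|^2/2$ and $2\|\nabla f(z_i)\|$. It follows that $t_ie_i\le4$ and $e_{i-1}\ge e_i(1+t_ie_i/2)$. Hence $1/e_i-1/e_{i-1}\ge t_i/6$, and $e_m\le6/N\le\epsilon$.

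There are at most two final points, and with $1$-lists there is only one. Without Assumption \ref{ass:level}, minimize $f(x)+\epsilon\|x-x^0\|^2/(2R^2)$ to accuracy $\epsilon/2$. For this function one may take $R_0^2=8TR^2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We construct a large family of convex functions whose gradients take at most four values at each point. The logarithm of the size of the family is almost the \emph{square} of the logarithm of its conditioning. Polynomially many model calls then cannot identify a member, even when the conditioning is only $T^{o(1)}$. Placing $T^{1/2-o(1)}$ such problems in sequence gives the lower bound.

\subsection{A family with few local forms}

Let $a_1,\dots,a_D$ be a word with letters in $\{1,\dots,m\}$. A position $j\le q$ is a \emph{peak} of the prefix $a_1,\dots,a_q$ if $a_j\ge a_{j'}$ whenever $j<j'\le q$. Let $b$ bound the number of peaks of every prefix. We use two words.
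\begin{itemize}
\item The word $1,2,\dots,m$ has $D=m$ and $b=1$.
\item The concatenation of the groups $(a,1,2,\dots,a-1)$, for $a=1,\dots,m$, has $D=m(m+1)/2$ and $b=2$. The peaks of a prefix are its last position and the first position of its last group.
\end{itemize}
For an integer $E\ge1$, set
\[
\theta=\frac1{8D^2},\quad K_j=\Big(\frac8\theta\Big)^{a_j},\quad K=\Big(\frac8\theta\Big)^m,\quad
\sigma=\frac\theta{4E},\quad\mu_0=\frac\sigma{8K},\quad\tau=\frac{\theta\mu_0}2 .
\]

There is a variable $x_w$ for each binary string $w$ of length $|w|\le D$. We write $\mu=x_\emptyset$ and call strings of length $D$ \emph{leaves}. The notation $w\preceq w'$ means that $w$ is a prefix of $w'$. The longest common prefix is $w\wedge w'$, and $w[j]$ is the prefix of length $j$. For $w\ne\emptyset$, define
\[
\lambda_w(x)=\max_{w'\succeq w}x_{w'},\qquad\ell_w(x)=K_{|w|}\big(\lambda_w(x)-|w|\theta\mu\big).
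\]
Put $\bar\lambda(x)=\max\{0,\max_{w\ne\emptyset}x_w\}$ and
\[
C_0(x)=\max\Big\{0,\ \ 2K(\bar\lambda(x)-\mu+\mu_0),\ \ \max_{|w|<D}(x_w-x_{w0}-x_{w1})\Big\}.
\]
For a leaf $s$ and a function $C\ge C_0$, which may depend on further variables, let
\[
\varphi^C_s=\max\Big\{C,\ \ \max_{w\not\preceq s}\big(\ell_w-\tau|w\wedge s|\big)\Big\},
\qquad\psi_s=\varphi^{C_0}_s-\theta\mu .
\]
The functions $C_0$ and $\ell_w$ are convex and $3K$-Lipschitz. If $\chi_s$ is the indicator vector of the prefixes of $s$, then
\begin{equation}\label{eq:values}
\psi_s(0)=\sigma/4,\qquad\psi_s(\chi_s)=\sigma/4-\theta,\qquad\|\chi_s\|^2=D+1 .
\end{equation}

Any point at which $\psi_s$ is negative reveals $s$.

\begin{lemma}\label{lem:hard}
If $\psi_s(x)<0$, then $x_s>x_{s'}$ for every other leaf $s'$.
\end{lemma}
\begin{proof}
Every term of $\varphi_s^{C_0}(x)$ is less than $\theta\mu$. The first two terms of $C_0$ give $\mu>\mu_0/2$, so $\tau<\theta\mu$. For $w\not\preceq s$ we obtain
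\[
x_w\le\lambda_w(x)<D\theta\mu+\theta\mu+(D-1)\tau\le2D\theta\mu\le\mu/4 .
\]
The last term of $C_0$ now shows that $x_{s[j+1]}>x_{s[j]}-3D\theta\mu$ for every $j<D$. Hence $x_s>\mu-3D^2\theta\mu=5\mu/8$.
\end{proof}

Near any one point, however, the $2^D$ functions are almost indistinguishable.

\begin{lemma}\label{lem:local}
Let $C\ge C_0$ be $4K$-Lipschitz, and let $U$ be the closed ball of radius $\tau/(16K)$ about a point $x^\circ$. Up to additive constants, the functions $\varphi_s^C$ have at most $b+2$ distinct restrictions to $U$. Moreover, there is a leaf $r$, determined by $x^\circ$, such that the restriction of $\varphi_s^C$ depends on $s$ only through $|s\wedge r|$.
\end{lemma}
\begin{proof}
Each term differs on $U$ by at most $\tau/4$ from its value at $x^\circ$. A term that is at least $\tau/2$ below another at $x^\circ$ can therefore be \emph{dropped} from their maximum on $U$. All inequalities below are evaluated at $x^\circ$.

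Suppose first that $\bar\lambda+\mu_0\ge2\mu$. If $\mu\le0$, then $\ell_w\le K(\bar\lambda-\mu)\le C-\mu_0$. If $\mu>0$, then $\ell_w\le K\bar\lambda\le C-\mu_0$. In both cases every $\varphi_s^C$ equals $C$ on $U$. We may thus assume that
\begin{equation}\label{eq:cone}
\bar\lambda<2\mu\qquad\text{and}\qquad\mu>\mu_0/2 .
\end{equation}

Construct $r$ from the root, always choosing a child $w$ with the larger value of $\max_{w'\succeq w}\ell_{w'}$. For $0\le i<D$, define
\[
A_i=\max_{w\succeq r[i+1]}\ell_w,\qquad
B_i=\max\Big\{C,\ \max_{w\not\preceq r,\ |w\wedge r|<i}\big(\ell_w-\tau|w\wedge r|\big)\Big\}.
\]
The functions $A_i$ are nonincreasing in $i$, and $B_i\le\varphi_r^C$. Let $|s\wedge r|=i<D$. By the choice of $r$, the terms of $\varphi_s^C$ with $w\succeq s[i+1]$ are at most $A_i-\tau(i+1)$, and can be dropped. What remains is
\[
\varphi_s^C=\max\{A_i-\tau i,\ B_i\}\qquad\text{on }U .
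\]
This proves the last assertion of the lemma.

Let $q$ be the largest $i<D$ with $A_i-\tau i>\varphi_r^C-\tau/2$, and let $q=-1$ if there is none. We distinguish three cases.

\emph{Case $i>q$.} The term $A_i-\tau i$, and all terms of $\varphi_r^C$ that are absent from $B_i$, are at most $\varphi_r^C-\tau/2$. Hence $\varphi_s^C=B_i=\varphi_r^C$ on $U$. These leaves, together with $r$, give one restriction.

\emph{Case $i=q$.} These leaves give one more restriction.

\emph{Case $i<q$.} Here $A_i-\tau i\ge A_q-\tau q+\tau>B_i+\tau/2$, so $\varphi_s^C=A_i-\tau i$ on $U$. The terms $\ell_w$ of $A_i$ are of three kinds.
\begin{itemize}
\item The string $w$ properly extends $r[q]$. These terms are the same for all $i<q$.
\item We have $w\not\preceq r$ and $|w\wedge r|<q$. Then $\ell_w\le\varphi_r^C+\tau(q-1)<A_q-\tau/2$, so the term can be dropped.
\item We have $w=r[j]$ with $i<j\le q$.
\end{itemize}
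To treat the third kind, note that $A_q>-\tau/2$ and, by \eqref{eq:cone}, $\tau<\theta\mu$. Thus some $w\succeq r[q+1]$ has $\lambda_w\ge(q+\frac12)\theta\mu$. The same lower bound holds for each $\lambda_{r[j]}$ with $1\le j\le q$. With \eqref{eq:cone}, this gives
\[
\tfrac12K_j\theta\mu\le\ell_{r[j]}\le2K_j\mu\qquad(1\le j\le q).
\]
If $j<j'\le q$ and $a_{j'}>a_j$, then $\ell_{r[j']}\ge4K_j\mu\ge\ell_{r[j]}+\mu_0$, so $\ell_{r[j]}$ can be dropped. Only the peaks $j>i$ of $a_1,\dots,a_q$ remain. They form a nonempty final segment of a set of at most $b$ positions. This case therefore gives at most $b$ restrictions, up to the constants $\tau i$.
\end{proof}

\subsection{Smoothing and sequential composition}

We combine the functions in a maximum with decreasing offsets and smooth the result locally, following Nemirovski and Yudin \cite{NY} and Guzm\'an and Nemirovski \cite{GN}. Set
\[
x^0=0,\qquad R^2=E(D+1),\qquad L=64K^2/\tau,\qquad\epsilon=\theta/2 .
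\]
For both words above, with $m\ge2$,
\begin{equation}\label{eq:T0}
LR^2/\epsilon=E^2T_0,\qquad T_0=2^{13}(D+1)K^3\theta^{-3}=\exp(O(m\log m)).
\end{equation}
By rescaling, an instance with these parameters gives an instance for any prescribed parameters with $T\ge E^2T_0$.

For a convex $4K$-Lipschitz function $\Phi$, define its envelope by
\[
\widetilde\Phi(x)=\min_{\|y\|\le R}\Big\{\Phi(y)+\frac L2\|x-y\|^2\Big\}.
\]
The envelope is convex. Its gradient is $L(x-y(x))$, where $y(x)$ is the minimizer, and is $L$-Lipschitz. Its minimum value and its minimizers are those of $\Phi$ on the ball.

Let $x^\circ$ be the projection of $x$ onto the ball. Adding the strong convexity inequalities at the two minimizers $y(x)$ and $x^\circ$ gives $L\|y(x)-x^\circ\|^2\le\Phi(x^\circ)-\Phi(y(x))$. Hence
\begin{equation}\label{eq:near}
\|y(x)-x^\circ\|\le4K/L=\tau/(16K).
\end{equation}
Thus $\widetilde\Phi(x)$ and $\nabla\widetilde\Phi(x)$ depend only on the restriction of $\Phi$ to the ball $U$ of Lemma \ref{lem:local}. Adding a constant to that restriction does not change the gradient.

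Now let $x$ consist of blocks $x^{(e,i)}$, for $1\le e\le E$ and $1\le i\le I$, each a copy of the variables $(x_w)$. Given leaves $s_1,\dots,s_E$ and indices $i_1,\dots,i_E$, put
\[
\Phi(x)=\max_{1\le e\le E}\big\{\psi_{s_e}(x^{(e,i_e)})-e\sigma\big\},\qquad f=\widetilde\Phi .
\]
Let $f_{e,s}$ be defined in the same way from the first $e$ terms only, with $s$ in place of $s_e$.

\begin{lemma}\label{lem:comp}
For every point $x$, the following hold.
\begin{itemize}
\item[\emph{(i)}] As $s$ varies, $\nabla f_{e,s}(x)$ takes at most $b+2$ values.
\item[\emph{(ii)}] Suppose that $\psi_{s_e}((x^\circ)^{(e,i_e)})\ge0$ and that $\|(x^\circ)^{(e',i_{e'})}\|\le\sigma/(16K)$ for all $e'>e$. Then $f$ and $f_{e,s_e}$ have the same value and gradient at $x$.
\item[\emph{(iii)}] If $f(x)-f^*\le\epsilon$, then $\psi_{s_e}((x^\circ)^{(e,i_e)})<0$ for every $e$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The maximum defining $f_{e,s}$ equals $\varphi_s^C-\theta\mu-e\sigma$, where $\mu$ and $C_0$ refer to block $(e,i_e)$. Here $C$ is the maximum of $C_0$ and the earlier terms, each of the latter increased by $\theta\mu+e\sigma$. This function is $4K$-Lipschitz, so Lemma \ref{lem:local} and \eqref{eq:near} apply.

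(ii) At $x^\circ$, term $e$ is at least $-e\sigma$. By \eqref{eq:values}, each later term is at most $\sigma/2-(e+1)\sigma$. Since $\sigma\ge\tau$, the later terms can be dropped on $U$.

(iii) Placing $\chi_{s_e}$ in each block $(e,i_e)$ shows that $f^*\le-\theta$. Hence $\Phi(y(x))\le f(x)\le-\theta/2$, and $\Phi(x^\circ)\le-\theta/2+\tau/4$ by \eqref{eq:near}. The claim follows because $e\sigma\le\theta/4$.
\end{proof}

\subsection{The case $p\le1/4$}

\begin{theorem}\label{th:lower}
There is an absolute constant $c$ with the following property. Let $p\le1/4$ and $Q\ge16$. Every method that makes at most $Q$ oracle calls in total and succeeds with probability $2/3$ needs at least
\[
\Big\lfloor\sqrt T\,\exp\big(-c\sqrt{\log Q}\,\log\log Q\big)\Big\rfloor
\]
function values. In particular, if $Q$ is polynomial in $T$, then $T^{1/2-o(1)}$ function values are needed.
\end{theorem}
\begin{proof}
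Use the word with $b=2$ and the least $m$ for which $2^D\ge4(Q+1)$. Then $m=O(\sqrt{\log Q})$. Put $E=\lfloor\sqrt{T/T_0}\rfloor$. By \eqref{eq:T0}, it suffices to assume $E\ge1$ and rule out methods using at most $E-1$ function values.

Take $I\ge2^D(16KR/\sigma)^2$. Choose all the $s_e$ and $i_e$ independently and uniformly. The computation is in \emph{stage} $e$ when it has received $e-1$ function values. A point queried in stage $e$ is a \emph{hit} if it violates a hypothesis of Lemma \ref{lem:comp}(ii). We count the output as one further query.

At a hit, let the model oracle return $\nabla f(x)$. At any other point in stage $e$, let it return a uniformly chosen element of $\{\nabla f_{e,s}(x):s\text{ a leaf}\}$. By Lemma \ref{lem:comp}(i) and (ii), for each fixed $f$ the answer equals $\nabla f(x)$ with conditional probability at least $1/4$. The oracle therefore satisfies Definition \ref{def:oracle}.

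Compare this computation with a simulation that ignores hits. In stage $e$, the simulation always answers model calls uniformly from the set above. It answers a function evaluation by $f_{e,s_e}(x)$, which ends the stage. With the same random choices, the two computations agree up to and including the point of the first hit.

In the simulation, a history leading to a query in stage $e$ depends on the instance only through $s_1,\dots,s_{e-1}$ and $i_1,\dots,i_e$. Conditionally on this history, $s_e$ and $i_{e+1},\dots,i_E$ are still uniform. By Lemma \ref{lem:hard}, the first hypothesis of Lemma \ref{lem:comp}(ii) fails with probability at most $2^{-D}$. Since $\|x^\circ\|\le R$, at most $(16KR/\sigma)^2$ blocks have norm exceeding $\sigma/(16K)$. The second hypothesis therefore also fails with probability at most $2^{-D}$.

The probability of any hit is at most $(Q+1)2^{1-D}\le1/2$. By Lemma \ref{lem:comp}(iii), an output of error at most $\epsilon$ is a hit. Consequently, on some fixed instance, the method succeeds with probability at most $1/2$.
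\end{proof}

\begin{remark}
The bound remains $T^{1/2-o(1)}$ for $Q\le\exp((\log T)^{2-\zeta})$, with any fixed $\zeta>0$. It matches Theorem \ref{th:bench} in the exponent of $T$. Since the accurate answers are exact gradients, it holds under each of the first-order accuracy conditions in \cite{CS}. The proof also applies if every function value is accompanied by the exact gradient.
\end{remark}

\subsection{The case $p\le1/3$}

\begin{theorem}\label{th:third}
Let $p\le1/3$. Every method that succeeds with probability $2/3$ needs $\Omega(\log T/\log\log T)$ function values, however many model calls it makes.
\end{theorem}
\begin{proof}
Use the word with $b=1$, take $E=I=1$, and choose the leaf $s$ uniformly. By \eqref{eq:T0}, we may take $D=m=\Omega(\log T/\log\log T)$. Let the oracle answer uniformly from $\{\nabla f_{1,s'}(x):s'\text{ a leaf}\}$. It is exact with probability at least $1/3$, and its distribution does not depend on $s$.

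By Lemma \ref{lem:local}, $f(x)$ is determined by $x$ and $|s\wedge r|$, where $r$ depends only on $x$. To answer a function evaluation, it therefore suffices to reveal successive bits of $s$ until a disagreement with $r$ is known. This reveals at most two new bits in expectation, and the remaining bits stay uniform. After $N$ evaluations, all bits have been revealed with probability at most $2N/D$.

By Lemmas \ref{lem:hard} and \ref{lem:comp}(iii), a successful output determines $s$. The probability of success is thus at most $1/2+N/D$, which forces $N\ge D/6$.
\end{proof}

\section{Conclusions}

For smooth convex problems and polynomially many probabilistic models, the need for frequent function evaluations begins at $p=1/4$. Above this value, polylogarithmically many function values suffice, and two suffice above $1/3$. At or below it, the number needed has the same exponent as the number of iterations of an optimal method with exact gradients.

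Two questions remain for $1/4<p\le1/3$. The optimal number of function values lies between $\log T/\log\log T$ and $\log^3T$, up to constants. We also do not know whether polylogarithmically many function values can be combined with polynomial arithmetic cost.

\end{document}
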